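# Trace reduction with multiple shifts in the trace minimization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trace minimization method is usually accelerated by giving each of its $s$ columns a separate shift, and the known proof that the trace decreases then no longer applies. Let $\varepsilon$ be the excess of the current trace over its minimum, and let $\delta=\lambda_{s+1}-\lambda_s$. It is shown that a nonzero correction reduces the trace, however early the conjugate gradient solves are stopped, if each shift is smaller than its Ritz value plus $\delta/2-\varepsilon$. This bound cannot be raised when $0<\varepsilon<\delta$. If initially $\varepsilon<\delta/2$, the method converges to the desired eigenspace for all bounded shifts not exceeding the Ritz values, even with one inner step per column. If, in addition, the shifts are the Ritz values and the solves are exact, then $\varepsilon/(\delta-\varepsilon)$ is at least cubed at each step. This estimate is attained for every pencil with $\delta>0$ and every block size.

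*MSC:* 65F15

*Keywords:* Trace minimization; Multiple shifts; Conjugate gradient method; Block Newton method; Sharp estimate

## 1. Introduction

Consider the problem

$$Ax=\lambda Bx, \tag{1.1}$$

with real symmetric $n\times n$ matrices $A$ and $B$, the latter positive definite. The trace minimization method of Sameh and Wisniewski [13] approximates the eigenspace of the $s$ smallest eigenvalues by a block $X$ of Ritz vectors. Each column is corrected by a few steps of the conjugate gradient method (CG). Without shifts, and with $A$ positive definite, the sum of the Ritz values $\theta_1,\dots,\theta_s$ decreases no matter when these inner iterations are stopped.

Sameh and Tong [12] observe that this property survives a common shift below the spectrum. Their fastest variant, however, gives column $i$ its own shift $\sigma_i$, which may be as large as $\theta_i$. For this variant they rely on a heuristic safeguard and point out that convergence is not guaranteed. We ask how large the individual shifts can be before the method stops reducing the trace.

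For one vector the answer is elementary, and the condition $\theta_1<(\lambda_1+\lambda_2)/2$ is familiar. Under this condition Notay [10] analyzed CG corrections with the Ritz value as the shift, and Knyazev [8, Sections 1.1 and 1.7] gave sharp estimates for the Rayleigh quotient iteration. For a block, the columns are corrected separately but interact when they are orthonormalized. The trace can then increase even though every inner system is positive definite (Example 2.3).

With exact solves and $\sigma_i=\theta_i$, the method is a block Newton iteration, or Newton's method on the Grassmann manifold. Its local cubic convergence is known [2,5,9], and its basins of attraction were examined in [2]. The explicit criteria of Stewart [14] and Demmel [4], for related iterations on the Riccati equation, require a residual that is small compared with the gap. The neighborhood in a recent analysis of a sketched block Jacobi–Davidson method [7] also shrinks as $\lambda_n-\lambda_1$ grows. Trust region methods [1,3] obtain descent by restricting or rejecting steps. We know of no earlier sharp condition for descent of the unmodified block step with truncated solves, and of no block form of Knyazev's estimate for the Newton iteration.

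Let the eigenvalues of (1.1) be $\lambda_1\le\dots\le\lambda_n$, let $1\le s<n$, and put

$$\varepsilon=\sum_{i=1}^s(\theta_i-\lambda_i),\qquad \delta=\lambda_{s+1}-\lambda_s .$$

We call $\varepsilon$ the *trace error* and write $\varepsilon_+$ for its value after one step. Our main result is that, for any subspace and any CG iterates $d_1,\dots,d_s$,

$$\varepsilon-\varepsilon_+\ \ge\ (\delta-2\varepsilon+2\gamma)\,\frac{g}{1+g},\qquad \gamma=\min_i(\theta_i-\sigma_i),\quad g=\sum_i d_i^{\mathrm T}Bd_i, \tag{1.2}$$

provided that $\delta-2\varepsilon+2\gamma\ge0$. Hence shifts up to the Ritz values are safe once $\varepsilon<\delta/2$. In that region, exact solves with $\sigma_i=\theta_i$ give

$$\frac{\varepsilon_+}{\delta-\varepsilon_+}\le\left(\frac{\varepsilon}{\delta-\varepsilon}\right)^3. \tag{1.3}$$

Both inequalities are attained for every pencil with $\delta>0$. Neither contains the block size or the width of the spectrum.

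Section 2 describes the algorithm. In Section 3 we prove (1.2) and show that it is sharp. Section 4 treats convergence for $\varepsilon<\delta/2$ and proves (1.3).

Exact arithmetic is assumed. We denote by $w_1,\dots,w_n$ a set of $B$-orthonormal eigenvectors of (1.1), and by $\preceq$ the ordering of symmetric matrices and of self-adjoint operators. Unmarked vector norms are Euclidean.

## 2. The trace minimization method with multiple shifts

The iteration under study is that of [12, Section 4.3], without safeguards.

**Algorithm 1.** Trace minimization with multiple shifts.

Choose a subspace of dimension $s$. For $k=0,1,\dots$, do

1. Compute a basis $X=(x_1,\dots,x_s)$ with $X^{\mathrm T}BX=I$ and $X^{\mathrm T}AX=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$, where $\theta_1\le\dots\le\theta_s$.
2. Choose shifts $\sigma_1,\dots,\sigma_s$.
3. With $P=I-BX(X^{\mathrm T}B^2X)^{-1}X^{\mathrm T}B$, apply CG, started from zero, to each of the inner systems
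$$P(A-\sigma_iB)Pd_i=PAx_i,\qquad X^{\mathrm T}Bd_i=0. \tag{2.1}$$
4. Replace the subspace by $\operatorname{span}\{x_1-d_1,\dots,x_s-d_s\}$.

End for

A CG iterate is orthogonal to its own residual. Therefore

$$X^{\mathrm T}Bd_i=0,\qquad d_i^{\mathrm T}Ax_i=d_i^{\mathrm T}(A-\sigma_iB)d_i,\qquad 1\le i\le s. \tag{2.2}$$

These relations also hold for preconditioned CG on the constraint space, for an exact solution, and for $d_i=0$. They hold for an indefinite system as long as the iterate exists. The proof of (1.2) uses nothing else about the inner solver.

Conditions (2.2) and the quantities in (1.2) are invariant under a congruence of the pencil. In the proofs we may therefore take

$$B=I,\qquad X=\begin{bmatrix}I\\0\end{bmatrix},\qquad A=\begin{bmatrix}\Theta&R^{\mathrm T}\\R&M\end{bmatrix},\qquad Z=\begin{bmatrix}I\\-D\end{bmatrix},$$

where $Z$ spans the new subspace. The columns of $R$ and $D$ are written $r_i$ and $d_i$. In these coordinates (2.1) and (2.2) read

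$$(M-\sigma_iI)d_i=r_i,\qquad r_i^{\mathrm T}d_i=d_i^{\mathrm T}(M-\sigma_iI)d_i,$$

respectively. We set

$$G=D^{\mathrm T}D,\qquad N=(I+G)^{-1},\qquad g_i=\|d_i\|^2,\qquad g=\operatorname{tr}G.$$

The orthogonal projector onto the new subspace is $ZNZ^{\mathrm T}$. Its complement is $Z_\perp(I+DD^{\mathrm T})^{-1}Z_\perp^{\mathrm T}$, where $Z_\perp^{\mathrm T}=[D,\ I]$.

We need the trace minimization principle in its convex form.

**Theorem 2.1** (Fan [6], Overton and Womersley [11]). *If $A$ is symmetric, $0\preceq S\preceq\kappa I$, and $\operatorname{tr}S=j\kappa$ for an integer $0\le j\le n$, then $\operatorname{tr}(AS)\ge\kappa(\lambda_1+\dots+\lambda_j)$.*

Let $\mu$ be the smallest eigenvalue of $M$. Apply Theorem 2.1 to the projector onto the span of $X$ and a corresponding eigenvector. This gives $\operatorname{tr}\Theta+\mu\ge\lambda_1+\dots+\lambda_{s+1}$. Since also $\theta_i\ge\lambda_i$ for all $i$, we have

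$$\mu\ge\lambda_{s+1}-\varepsilon,\qquad \theta_s\le\lambda_s+\varepsilon. \tag{2.3}$$

**Lemma 2.2.** *Let $D=\sum_j\sqrt{\alpha_j}\,v_ju_j^{\mathrm T}$, $\alpha_j>0$, be a singular value decomposition of an arbitrary correction. Put $h_j=v_j^{\mathrm T}Mv_j-u_j^{\mathrm T}\Theta u_j$ and $\xi_j=v_j^{\mathrm T}Ru_j$. Then*

$$\varepsilon-\varepsilon_+=\sum_j\frac{2\sqrt{\alpha_j}\,\xi_j-\alpha_jh_j}{1+\alpha_j}. \tag{2.4}$$

**Proof.** Complete the $u_j$ to an orthonormal basis of $\mathbb R^s$, with $\alpha_j=0$ for the added vectors. The vectors $Zu_j/\sqrt{1+\alpha_j}$ form an orthonormal basis of the new subspace. The Rayleigh quotient of the $j$th one is $u_j^{\mathrm T}\Theta u_j$ minus the $j$th term of (2.4). □

For exact solves we have $R=MD-D\Sigma$, with $\Sigma=\operatorname{diag}(\sigma_i)$, and (2.4) becomes

$$\varepsilon-\varepsilon_+=\sum_j\frac{\alpha_j}{1+\alpha_j}\left(v_j^{\mathrm T}Mv_j+u_j^{\mathrm T}(\Theta-2\Sigma)u_j\right). \tag{2.5}$$

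Thus a nonzero exact correction reduces the trace if $2\sigma_i<\theta_i+\mu$ for all $i$. This criterion is false for truncated solves.

**Example 2.3.** Let $s=2$, $\Theta=\Sigma=0$, and

$$M=\begin{bmatrix}1&0\\0&11\end{bmatrix},\qquad R=\begin{bmatrix}6&6\\2&-2\end{bmatrix}.$$

Both inner systems are positive definite, and $2\sigma_i<\theta_i+\mu$. One CG step for each column gives $D=R/2$. Then $(\alpha_1,\alpha_2)=(18,2)$, $(h_1,h_2)=(1,11)$ and $\xi_j=2\sqrt{\alpha_j}$. Hence

$$\varepsilon-\varepsilon_+=\frac{54}{19}-\frac{14}{3}=-\frac{104}{57},$$

and the trace increases. Adding $9I$ to $A$ and $9$ to the shifts gives the same example with $A$ positive definite.

## 3. The trace reduction property

### 3.1. An auxiliary result

The new trace is $\operatorname{tr}(NZ^{\mathrm T}AZ)$, but (2.2) describes only the diagonal of $Z^{\mathrm T}AZ$. We shall replace $N$ by a diagonal matrix and estimate the difference by Theorem 2.1 with $j=s-1$. The following lemma, which does not involve $A$, supplies the diagonal matrix.

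**Lemma 3.1.** *Let $D\ne0$. There exist $C=\operatorname{diag}(c_1,\dots,c_s)$ with all $c_i>0$, and a symmetric $s\times s$ matrix $Y$, such that*

$$\kappa=\sum_ic_ig_i,\qquad S=Z(C-N)Z^{\mathrm T}+XYX^{\mathrm T},\qquad \omega_i=1+\kappa-c_i(1+2g_i)-Y_{ii}$$

*have the following properties:*

(i) *$\kappa\ge g/(1+g)$;*

(ii) *$\sum_i\omega_i=0$, and $\omega_i\le0$ for $i<s$;*

(iii) *$0\preceq S\preceq\kappa I$;*

(iv) *$\operatorname{tr}S=(s-1)\kappa$.*

**Proof.** For any $C$ and $Y$ we have $\operatorname{tr}S=\sum_ic_i+\kappa-s+\operatorname{tr}Y$. Hence $\operatorname{tr}S+\sum_i\omega_i=(s-1)\kappa$, and (iv) follows from (ii).

Write $D=(D',d_s)$, $G'=D'^{\mathrm T}D'$ and $g'=\operatorname{tr}G'=g-g_s$. The primed blocks are empty if $s=1$. For $y=(y',y_s)\in\mathbb R^s$, put $a=D'y'$ and $b=y_sd_s$, so that $Dy=a+b$.

*Case 1: $g_s\le g'$.* Take

$$C=I,\qquad Y=g\,\operatorname{diag}(I-G'/g',\ 0).$$

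Then $\kappa=g$, $\omega_s=g'-g_s$, and $\omega_i=-(g'-g_s)g_i/g'$ for $i<s$. This gives (i) and (ii). Since $N\preceq I$ and $G'\preceq g'I$, we have $S\succeq0$.

For the upper bound, observe that

$$y^{\mathrm T}(gI-G-Y)y=g'y_s^2+\frac{g_s}{g'}\|a\|^2-2y_sd_s^{\mathrm T}a\ge0.$$

Let $(\alpha_j,u_j)$, $1\le j\le s$, be orthonormal eigenpairs of $G$, and let $z_j=Zu_j/\sqrt{1+\alpha_j}$. It follows that

$$S\preceq Z(I-N)Z^{\mathrm T}+X(gI-G)X^{\mathrm T}=\sum_j\left[\alpha_jz_jz_j^{\mathrm T}+(g-\alpha_j)(Xu_j)(Xu_j)^{\mathrm T}\right].$$

Each bracket is positive semidefinite with trace $g$, and different brackets have orthogonal ranges. Thus $S\preceq gI$.

*Case 2: $g_s>g'$.* Let $\eta=(g_s-g')/(1+g)\in(0,1)$, and take

$$C=\operatorname{diag}\big((1+\eta)I,\ 1-\eta\big),\qquad Y=2(1+\eta)\operatorname{diag}(g'I-G',\ 0).$$

Then $\kappa=g-(g_s-g')^2/(1+g)\ge g/(1+g)$, which is (i). Direct calculation gives

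$$1+\kappa=(1+\eta)(1+2g')=(1-\eta)(1+2g_s),\qquad (1-\eta)g_s=\eta+(1+\eta)g'. \tag{3.1}$$

The first identity shows that every $\omega_i$ is zero, so (ii) holds.

Next, $\sqrt{g_s}\,|y_s|\le\|Dy\|+\sqrt{g'}\,\|y'\|$. By the Cauchy–Schwarz inequality,

$$g_sy_s^2\le\left(1+\frac{(1+\eta)g'}{\eta}\right)\left(\|Dy\|^2+\frac{\eta}{1+\eta}\|y'\|^2\right).$$

The first factor equals $(1-\eta)g_s/\eta$ by (3.1). Therefore

$$\|Dy\|^2+\frac{\eta}{1+\eta}\|y'\|^2-\frac{\eta}{1-\eta}y_s^2\ge0.$$

This says that $I+G\succeq C^{-1}$, or $C\succeq N$. As $Y\succeq0$, we obtain $S\succeq0$.

For the upper bound, let $\zeta=(y,-t)\in\mathbb R^n$, and put

$$p=Dy-t,\qquad f=b-a,\qquad W=I-(I+DD^{\mathrm T})^{-1}.$$

Then $Z^{\mathrm T}\zeta=y+D^{\mathrm T}t$ and $\zeta^{\mathrm T}ZNZ^{\mathrm T}\zeta=\|\zeta\|^2-\|p\|^2+p^{\mathrm T}Wp$. Using (3.1), we also find

$$y^{\mathrm T}\big((1+\kappa)I-C-Y\big)y=2(1+\eta)\|a\|^2+2(1-\eta)\|b\|^2=\|Dy\|^2+\|f\|^2-2\eta f^{\mathrm T}Dy$$

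and $DCy=Dy-\eta f$. Substitution yields

$$\kappa\|\zeta\|^2-\zeta^{\mathrm T}S\zeta=\|f\|^2-2\eta\,p^{\mathrm T}f+p^{\mathrm T}Wp+t^{\mathrm T}(\kappa I-DCD^{\mathrm T})t. \tag{3.2}$$

Let $v=d_s/\|d_s\|$. Since $DD^{\mathrm T}\succeq g_svv^{\mathrm T}$,

$$W\succeq\frac{g_s}{1+g_s}vv^{\mathrm T}\succeq\eta\,vv^{\mathrm T}.$$

Moreover, the last identity in (3.1) gives $(1-\eta)g_s\ge\eta$, so

$$\kappa I-DCD^{\mathrm T}=(1+\eta)(g'I-D'D'^{\mathrm T})+(1-\eta)g_s(I-vv^{\mathrm T})\succeq\eta(I-vv^{\mathrm T}).$$

Use the subscripts $\parallel$ and $\perp$ for components along $v$ and orthogonal to $v$. Because $b_\perp=0$, we have $p_\perp=-f_\perp-t_\perp$. The right-hand side of (3.2) is consequently at least

$$(1-\eta)f_\parallel^2+\eta(f_\parallel-p_\parallel)^2+(1+\eta)\|f_\perp\|^2+\eta\|f_\perp+t_\perp\|^2\ge0.$$

This proves (iii). □

### 3.2. Admissible shifts

**Theorem 3.2.** *Let the corrections satisfy (2.2), and put $\gamma=\min_i(\theta_i-\sigma_i)$. If $\delta-2\varepsilon+2\gamma\ge0$, then*

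$$\varepsilon-\varepsilon_+\ge(\delta-2\varepsilon+2\gamma)\frac{g}{1+g}.$$

*In particular, every nonzero correction reduces the trace if*

$$\sigma_i<\theta_i+\frac{\delta}{2}-\varepsilon,\qquad 1\le i\le s. \tag{3.3}$$

**Proof.** We may assume $D\neq0$. Let $K=Z^{\mathrm T}AZ$. By (2.2),

$$K_{ii}=\theta_i+2\sigma_ig_i-d_i^{\mathrm T}Md_i\le\theta_i(1+2g_i)-(\mu+2\gamma)g_i.$$

Take $C$, $Y$ and $S$ from Lemma 3.1. Theorem 2.1 gives

$$\operatorname{tr}\big((C-N)K\big)+\operatorname{tr}(\Theta Y)=\operatorname{tr}(AS)\ge\kappa\sum_{i<s}\lambda_i=\kappa(\operatorname{tr}\Theta-\varepsilon-\lambda_s).$$

It follows that

$$\begin{aligned}
\varepsilon-\varepsilon_+&=\operatorname{tr}\Theta-\operatorname{tr}(NK)\\
&=\operatorname{tr}\Theta-\sum_ic_iK_{ii}-\operatorname{tr}(\Theta Y)+\operatorname{tr}(AS)\\
&\ge\sum_i\theta_i\omega_i+\kappa(\mu+2\gamma-\varepsilon-\lambda_s).
\end{aligned}$$

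By (ii), $\sum_i\theta_i\omega_i=\sum_{i<s}(\theta_i-\theta_s)\omega_i\ge0$. Now apply (2.3) and (i). □

The theorem does not assume that $X$ is close to an eigenspace. It yields the following counterpart of [12, Theorem 3.4] for multiple shifts.

**Corollary 3.3.** *Start Algorithm 1 from any subspace. Suppose that the shifts are bounded, that $\delta-2\varepsilon+2\gamma\ge c$ at all steps for some $c>0$, and that CG reduces the 2-norm of every inner residual at least by a fixed factor $\tau<1$. Then every limit point of the bases $X$ spans an eigenspace of (1.1).*

**Proof.** The trace is bounded below, so Theorem 3.2 implies $g\to0$. As in [12], the stopping condition gives $(1-\tau)\|PAx_i\|\le\|P(A-\sigma_iB)Pd_i\|$. The right-hand side tends to zero. Hence $PAX=0$ at every limit point. □

### 3.3. Sharpness

Take any pencil with $\delta>0$, and let

$$X=(w_1,\dots,w_{s-1},\ \cos\psi\,w_s+\sin\psi\,w_{s+1}),\qquad 0<\psi<\pi/2. \tag{3.4}$$

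Then $\varepsilon=\delta\sin^2\psi$, which can be any number in $(0,\delta)$, and $\theta_s=\lambda_s+\varepsilon$. Only the last column has a nonzero residual. That residual is an eigenvector of $M$ with eigenvalue $\lambda_{s+1}-\varepsilon$.

Use shifts $\sigma_i=\theta_i-\gamma$ with $\sigma_s\ne\lambda_{s+1}-\varepsilon$. Take $d_i=0$ for $i<s$, and solve the last system exactly. Formula (2.5) gives

$$\varepsilon-\varepsilon_+=(\delta-2\varepsilon+2\gamma)\frac{g}{1+g}.$$

Thus Theorem 3.2 holds with equality, and the trace increases if the shifts exceed the bound in (3.3).

Now let $\gamma=0$ and $\varepsilon\ne\delta/2$. The step is then a Rayleigh quotient step in $\operatorname{span}\{w_s,w_{s+1}\}$, so

$$\tan\psi_+=-\tan^3\psi,\qquad \tan^2\psi=\frac{\varepsilon}{\delta-\varepsilon}. \tag{3.5}$$

For $\varepsilon<\delta/2$ this is equality in (1.3). For $\delta/2<\varepsilon<\delta$ the iteration converges to the wrong eigenspace $\operatorname{span}\{w_1,\dots,w_{s-1},w_{s+1}\}$. At $\varepsilon=\delta/2$ the last inner system has no solution. The constant $1/2$ in the next section is therefore the best possible for every such pencil.

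## 4. Convergence within half of the gap

In this section $0<\varepsilon<\delta/2$, and $\mathcal U=\operatorname{span}\{w_1,\dots,w_s\}$. By (2.3), every shift $\sigma_i\le\theta_i$ satisfies

$$M-\sigma_iI\succeq(\delta-2\varepsilon)I. \tag{4.1}$$

The inner systems are then positive definite on the constraint space, and CG cannot break down.

### 4.1. A representation of the error

Since $\theta_s<\lambda_{s+1}$, no nonzero vector in the range of $X$ is orthogonal to $\mathcal U$. Hence $\mathcal U$ is the range of $\left[\begin{smallmatrix}I\\-T\end{smallmatrix}\right]$ for some $T$.

Split $A-\lambda_sI=J_+-J_-$ into its positive and negative parts. Their ranges lie in $\mathcal U^\perp$ and $\mathcal U$, respectively. Thus there are matrices $F\succeq0$ and $H\succeq0$ with

$$J_+=\begin{bmatrix}T^{\mathrm T}\\I\end{bmatrix}F\,[T,\ I],\qquad J_-=\begin{bmatrix}I\\-T\end{bmatrix}H\,[I,\ -T^{\mathrm T}].$$

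On $(n-s)\times s$ matrices, with $\langle V,V'\rangle=\operatorname{tr}(V^{\mathrm T}V')$, define the self-adjoint operators

$$\mathcal LV=FV+VH,\qquad \mathcal NV=THT^{\mathrm T}V+VT^{\mathrm T}FT.$$

Write $\|V\|_{\mathcal L}^2=\langle V,\mathcal LV\rangle$, and similarly for other positive definite operators.

**Lemma 4.1.** *For all $V$ and every correction $D$,*

$$MV-V\Theta=(\mathcal L-\mathcal N)V,\qquad R=\mathcal LT,\qquad \|T\|_{\mathcal L}^2=\varepsilon, \tag{4.2}$$

$$\mathcal L\succeq(\delta-\varepsilon)I,\qquad 0\preceq\mathcal N\preceq\varepsilon I, \tag{4.3}$$

$$\varepsilon_+\le\|D-T\|_{\mathcal L}^2. \tag{4.4}$$

**Proof.** Comparing the blocks of $A-\lambda_sI=J_+-J_-$ gives

$$\Theta-\lambda_sI=T^{\mathrm T}FT-H,\qquad R=FT+TH,\qquad M-\lambda_sI=F-THT^{\mathrm T}.$$

The first two identities in (4.2) follow. So does $F\succeq(\mu-\lambda_s)I\succeq(\delta-\varepsilon)I$, which gives the bound on $\mathcal L$.

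An $s$-dimensional subspace with orthogonal projector $\Pi$ has trace error

$$\operatorname{tr}(\Pi J_+)+\operatorname{tr}\big((I-\Pi)J_-\big). \tag{4.5}$$

For the range of $Z$, and with $E=D-T$, this reads

$$\varepsilon_+=\operatorname{tr}\big(NE^{\mathrm T}FE\big)+\operatorname{tr}\big((I+DD^{\mathrm T})^{-1}EHE^{\mathrm T}\big)\le\|E\|_{\mathcal L}^2.$$

For $D=0$ we obtain $\varepsilon=\operatorname{tr}(T^{\mathrm T}FT)+\operatorname{tr}(THT^{\mathrm T})=\|T\|_{\mathcal L}^2$. Both matrices in this sum are positive semidefinite, so $0\preceq\mathcal N\preceq\varepsilon I$. □

By (4.5), the squared sines of the principal angles between the current subspace and $\mathcal U$ sum to at most $\varepsilon/\delta$. Thus $\varepsilon\to0$ implies convergence to $\mathcal U$.

### 4.2. Truncated inner iterations

We measure the accuracy of CG in the energy norm, as in [12, Section 4.3].

**Theorem 4.2.** *Let $\varepsilon<\delta/2$ and $\theta_i-\Gamma\le\sigma_i\le\theta_i$ for all $i$. Suppose that, for each column, CG reduces the $(A-\sigma_iB)$-norm of the error at least by the factor $\tau<1$. Then*

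$$\varepsilon_+\le\left(1-(1-\tau^2)\,\frac{\delta-2\varepsilon}{\delta+2\Gamma}\right)\varepsilon \tag{4.6}$$

*and*

$$\varepsilon_+\le\left(\frac{\max\{\varepsilon,\Gamma\}+\tau\delta}{\delta-2\varepsilon}\right)^2\varepsilon. \tag{4.7}$$

**Proof.** Let $\mathcal GV=V(\Theta-\Sigma)$, so that $0\preceq\mathcal G\preceq\Gamma I$, and let $\mathcal M=\mathcal L-\mathcal N+\mathcal G$. The exact correction is $D^*=\mathcal M^{-1}R$. With $\beta=(\delta-\varepsilon)/(\delta-2\varepsilon)$, (4.3) gives

$$\beta^{-1}\mathcal L\preceq\mathcal M\preceq(1+2\Gamma/\delta)\mathcal L.$$

Since $\langle R,\mathcal L^{-1}R\rangle=\varepsilon$, it follows that

$$\frac{\delta\varepsilon}{\delta+2\Gamma}\le\|D^*\|_{\mathcal M}^2\le\beta\varepsilon.$$

By (2.2) and the stopping condition,

$$\nu:=\langle D,R\rangle=\|D\|_{\mathcal M}^2=\|D^*\|_{\mathcal M}^2-\|D-D^*\|_{\mathcal M}^2\ge c\,\varepsilon,\qquad c=\frac{(1-\tau^2)\delta}{\delta+2\Gamma}\le1.$$

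Let $\phi=\varepsilon-\varepsilon_+$. We have $\|D\|_{\mathcal L}^2\le\nu+\varepsilon g$. Expanding (4.4) therefore gives $\phi\ge\nu-\varepsilon g$. Theorem 3.2 gives $\phi\ge(\delta-2\varepsilon)g/(1+g)\ge0$.

If $\phi\ge c\varepsilon$, then (4.6) holds. Otherwise $g\ge c-\phi/\varepsilon\in(0,1]$, and so

$$\phi\ge\tfrac12(\delta-2\varepsilon)(c-\phi/\varepsilon).$$

This rearranges to $\delta\phi\ge(\delta-2\varepsilon)c\varepsilon$, which is again (4.6).

For (4.7), note that $D^*-T=\mathcal M^{-1}(\mathcal N-\mathcal G)T$, and that $\mathcal N-\mathcal G$ has norm at most $\max\{\varepsilon,\Gamma\}$. Hence

$$\|D^*-T\|_{\mathcal L}\le\beta\,\|(\mathcal N-\mathcal G)T\|_{\mathcal L^{-1}}\le\frac{\max\{\varepsilon,\Gamma\}}{\delta-2\varepsilon}\sqrt\varepsilon.$$

Also $\|D-D^*\|_{\mathcal L}\le\sqrt\beta\,\tau\|D^*\|_{\mathcal M}\le\beta\tau\sqrt\varepsilon$. Add the two bounds and apply (4.4). □

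**Corollary 4.3.** *Let the initial trace error satisfy $\varepsilon_0<\delta/2$. Suppose that the shifts are bounded below and never exceed the corresponding Ritz values, and that at least one CG step is taken for every column with a nonzero residual. Then the subspaces in Algorithm 1 converge at least linearly to $\mathcal U$.*

**Proof.** The Ritz values are bounded, so one $\Gamma$ serves for all steps. By Theorem 3.2 and induction, $\varepsilon\le\varepsilon_0$ throughout. By (4.1), each inner matrix has condition number at most

$$\chi=\operatorname{cond}(B)\,\frac{\lambda_n-\lambda_1+\Gamma}{\delta-2\varepsilon_0}$$

on the constraint space. One or more CG steps therefore achieve $\tau=(\chi-1)/(\chi+1)$, and (4.6) applies at every step. □

The shifts selected by the dynamic rules in [12, Section 4.2] are bounded and do not exceed the Ritz values. Once $\varepsilon<\delta/2$, those rules therefore need no safeguard. By (4.7), the convergence is cubic if $\Gamma$ and $\tau$ are both $O(\varepsilon)$.

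### 4.3. Ritz values as shifts

For $\Gamma=\tau=0$, estimate (4.7) gives $\varepsilon_+\le\varepsilon^3/(\delta-2\varepsilon)^2$. This shows a decrease only for $\varepsilon<\delta/3$, because (4.4) ignores the normalization of the new basis. The sharp estimate requires (2.5).

**Theorem 4.4.** *Let $\varepsilon<\delta/2$ and $\sigma_i=\theta_i$ for all $i$, and let the inner systems be solved exactly. Then*

$$\frac{\varepsilon_+}{\delta-\varepsilon_+}\le\left(\frac{\varepsilon}{\delta-\varepsilon}\right)^3.$$

*Consequently, $k$ such steps give $\varepsilon_k/(\delta-\varepsilon_k)\le\big(\varepsilon_0/(\delta-\varepsilon_0)\big)^{3^k}$. Equality holds for the subspaces (3.4).*

**Proof.** Scale $A$ so that $\delta-\varepsilon=1$. Then $0<\varepsilon<1$, $\mathcal L\succeq I$, and the assertion is $\varepsilon_+\le\varepsilon^3/(1-\varepsilon+\varepsilon^2)$. Equivalently, we must show

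$$\varepsilon-\varepsilon_+\ge c\,\varepsilon,\qquad c=\frac{1-\varepsilon}{1-\varepsilon+\varepsilon^2}. \tag{4.8}$$

Use the notation of Lemma 2.2. For $V_j=v_ju_j^{\mathrm T}$, put

$$l_j=\langle V_j,\mathcal LV_j\rangle\ge1,\qquad q_j=\frac{\langle V_j,\mathcal NV_j\rangle}{l_j}\in[0,\varepsilon].$$

By (4.2), $h_j=l_j(1-q_j)$. Thus (2.5) becomes

$$\varepsilon-\varepsilon_+=\sum_j\frac{\alpha_jl_j(1-q_j)}{1+\alpha_j}. \tag{4.9}$$

We first bound each $\alpha_j$ from above. The equation $MD-D\Theta=R$ gives $\xi_j=\sqrt{\alpha_j}\,h_j$. On the other hand, $\xi_j=v_j^{\mathrm T}FTu_j+v_j^{\mathrm T}THu_j$, and the Cauchy–Schwarz inequality gives

$$\xi_j^2\le\big(v_j^{\mathrm T}Fv_j+u_j^{\mathrm T}Hu_j\big)\big(u_j^{\mathrm T}T^{\mathrm T}FTu_j+v_j^{\mathrm T}THT^{\mathrm T}v_j\big)=l_j^2q_j.$$

Therefore

$$\alpha_j\le\frac{q_j}{(1-q_j)^2}. \tag{4.10}$$

Next we bound a weighted sum of the $\alpha_j$ from below. We have $T=D-\mathcal L^{-1}\mathcal ND$ and $\mathcal N\mathcal L^{-1}\mathcal N\preceq\mathcal N^2\preceq\varepsilon\mathcal N$. Hence

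$$\varepsilon=\|T\|_{\mathcal L}^2\le\langle D,\mathcal LD\rangle-(2-\varepsilon)\langle D,\mathcal ND\rangle=\sum_j\alpha_jl_jb_j, \tag{4.11}$$

where

$$b_j=1-(2-\varepsilon)q_j=(1-q_j)^2+q_j(\varepsilon-q_j)>0.$$

We claim that, for each $j$,

$$\frac{\alpha_jl_j(1-q_j)}{1+\alpha_j}\ge c\,\min\{\alpha_jl_jb_j,\ \varepsilon\}. \tag{4.12}$$

Drop the index $j$. If $\alpha lb>\varepsilon$, decrease $\alpha$ until $\alpha lb=\varepsilon$. This decreases the left-hand side, leaves the right-hand side unchanged, and preserves (4.10). So we may assume $\alpha lb\le\varepsilon$. Then (4.12) is equivalent to

$$\alpha b\le\frac{1-q}{c}-b=q+\frac{\varepsilon}{1-\varepsilon}(\varepsilon-q). \tag{4.13}$$

If $\varepsilon\ge1/2$, the right-hand side of (4.13) is at least $\varepsilon$, while $\alpha b\le\alpha lb\le\varepsilon$. If $\varepsilon<1/2$, then (4.10) gives

$$\alpha b\le q+\left(\frac{q}{1-q}\right)^2(\varepsilon-q),$$

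and (4.13) follows from $q/(1-q)\le\varepsilon/(1-\varepsilon)<1$. This proves the claim.

By (4.11), the minima in (4.12) sum to at least $\varepsilon$. Together with (4.9), this proves (4.8). The case of equality is (3.5). □

Estimates (4.6), (4.7) and (1.3) also hold for the Davidson-type algorithm [12, Algorithm 4], under the same hypotheses. Its next search space contains all the vectors $x_i-d_i$, so its trace error is at most $\varepsilon_+$.

### 4.4. Comparison with residual conditions

Suppose that $\mu>\theta_s$. In the present setting, the criteria in [14] and [4] ask that $\|R\|_F^2/(\mu-\theta_s)^2$ be less than $1/4$ and $1/12$, respectively. The weaker condition

$$\|R\|_F^2<\tfrac12(\mu-\theta_s)^2 \tag{4.14}$$

already implies $\varepsilon<\delta/2$.

Indeed, the $j$th term of (2.4) is at most $\xi_j^2/h_j$. Hence no correction reduces the trace by more than $\|R\|_F^2/(\mu-\theta_s)$. The ranges of the matrices $Z$ are dense among all $s$-dimensional subspaces, so $\varepsilon\le\|R\|_F^2/(\mu-\theta_s)$. Finally, $\mu-\theta_s\le\delta$ by the Courant–Fischer theorem.

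The converse implication fails. If $w_{s+1}$ is replaced by $w_n$ in (3.4), then $\|R\|_F^2=\varepsilon(\lambda_n-\lambda_s-\varepsilon)$. For fixed $\varepsilon$ and $\delta$, this grows without bound with $\lambda_n$. Such subspaces violate (4.14), while the results of this section apply to them with unchanged constants.

## 5. Conclusions

Separate shifts and separately truncated CG solves preserve trace reduction as long as $\sigma_i<\theta_i+\delta/2-\varepsilon$, and this bound is sharp for $0<\varepsilon<\delta$. When $\varepsilon<\delta/2$, it admits all shifts up to the Ritz values. In that region the method converges to the desired eigenspace, and exact solves with the Ritz values as shifts satisfy the same sharp cubic estimate as the Rayleigh quotient iteration for a single vector.

Two limitations remain. Far from convergence, the use of (3.3) requires an upper bound for $\varepsilon$, and Corollary 3.3 does not say which eigenspace is approached. Also, the gap in our estimates is the one at the block size $s$. When only $p<s$ eigenpairs are wanted, a sharp theory in terms of $\lambda_{s+1}-\lambda_p$ would be more informative, and we have not obtained one.
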